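\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Falg}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bprob}{\overline{\mathbb{P}}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\given}{\,|\,}
\newcommand{\vbb}[1]{\lVert#1\rVert}
\newcommand{\half}{\tfrac12}
\newcommand{\quart}{\tfrac14}
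\newcommand{\mle}{\widehat\theta}

\title{Asymptotic normality for adaptive designs\\ without convergence of the information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christensen, Stoltenberg and Hjort used differentiability in quadratic mean to prove asymptotic normality of the maximum likelihood estimator under an adaptive design. They assume a concave log-likelihood, bounded fourth moments of the scores, and convergence of the average information to an invertible matrix. We remove all three assumptions for models with a linear predictor, bounded covariates and a H\"older continuous quadratic mean derivative. The smallest eigenvalue of the design matrix need only diverge, however slowly. For every such design and almost every parameter, the estimator converges at the iterated logarithm rate and its studentised error obeys an almost sure central limit theorem. If the covariate scale is randomised once, before the first trial, the ordinary central limit theorem holds at every parameter with a non-zero slope. This applies to the Robbins--Monro design and to the original Langlie design. An example shows that without randomisation, neither the averaging nor the exceptional null set can be avoided. We also extend the theorem of Christensen, Stoltenberg and Hjort, for general concave models, to information that does not converge.
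\end{abstract}

\section{Introduction}
Suppose that responses $Y_1,Y_2,\dots$ are drawn from a regression model $f_\theta(y\given x)$, with $\theta\in\Theta\subset\reals^p$, and that each covariate is chosen in the light of the data collected so far,
\begin{equation}\label{eq:design}
X_i=h_i\big(U_0,\{(X_j,Y_j,U_j)\}_{j<i}\big).
\end{equation}
The rules $h_i$ are arbitrary measurable functions and the $U_i$ are fresh noise variables. Neither involves $\theta$. The standard example is sensitivity testing, where $Y_i$ records whether a specimen reacts to the stimulus $X_i$, and
\begin{equation}\label{eq:binary}
\prob_\theta(Y_i=1\given X_i)=H(\alpha+\beta X_i)=H(Z_i^\top\theta),\qquad Z_i=(1,X_i)^\top .
\end{equation}
Confidence regions for $\theta=(\alpha,\beta)^\top$, and Fieller intervals for quantiles, rely on the maximum likelihood estimator $\mle_n$ being approximately normal.

\citet[Theorem~2.1]{csh} prove that $\sqrt n(\mle_n-\theta)$ is asymptotically normal under four conditions: summable differentiability in quadratic mean (S-DQM), bounded fourth moments of the scores, concavity of the log-likelihood, and convergence in probability of the average information $J_n$ to an invertible matrix. The last condition has to be checked anew for each design, and it is restrictive. Under the Robbins--Monro design the stimuli converge, so the limit of $J_n$ has rank one and the theorem does not apply. For the original design of \citet{langlie}, they leave the convergence of $J_n$ open.

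Conditions of this kind run through the literature. \citet{laiwei} obtain normality of least squares when the design matrix is \emph{stable}, that is, asymptotically equivalent to a non-random sequence, and \citet{sweeting} allows locally uniform convergence in law of the normalised information. Recent work permits different rates in different directions \citep{akker}, stability only in the direction of the target \citep{shen}, or a random limit \citep{leiner}. When there is no limit, the last paper reweights the observations. Even strong consistency is usually proved under the condition $\log\lambda_{\max}=o(\lambda_{\min})$ on the eigenvalues of the design matrix \citep{laiwei,chen}, and an example of Lai and Wei shows that $\lambda_{\min}\to\infty$ is not enough at every $\theta$.

A second line of work, to which the present paper owes its strategy, averages over $\theta$. Following \citet{doob}, consistency at almost every $\theta$ was obtained for least squares with Gaussian errors by \citet{sternby}, and for Bayes estimators in nonlinear designs by \citet{hu}. \citet{woodroofe} showed that in Gaussian linear models the normal approximation survives adaptive design after integration over $\theta$. Locally quadratic families with non-random rates and convergent laws are mixed normal at almost every $\theta$ \citep{jeganathan,lecamyang}. Most recently, \citet{du} proved posterior normality without stability for Gaussian linear models and exponential family bandits.

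In Section~\ref{sec:2} we prove that, in models with a linear predictor and bounded covariates, the log-likelihood is almost surely locally quadratic whenever $\lambda_{\min}\to\infty$. This holds at every inner $\theta$ and for every design, without concavity, second derivatives or fourth moments. From it we derive limit theorems for $\mle_n$ that need no further knowledge of the design. The same method gives a theorem for general concave models which contains that of \citet{csh}. In Section~\ref{sec:3} we show that a single randomisation of the covariate scale yields ordinary asymptotic normality at a given $\theta$, and apply this to the Robbins--Monro and Langlie designs. Without stability or randomisation, our normal limit is an average over geometrically spaced analyses and holds outside a null set of parameters. Section~\ref{sec:4} shows that both qualifications are necessary.

\section{Local quadratic expansions for arbitrary designs}\label{sec:2}
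Let $\Falg_i=\sigma(U_0,(X_j,Y_j,U_j)_{j\le i})$. Under $\prob_\theta$, the response $Y_i$ has conditional density $f_\theta(\cdot\given X_i)$ given $\Falg_{i-1}$, with respect to a $\sigma$-finite measure $\mu$, and $f$ is jointly measurable. We write $\E_i$ for expectation under this conditional law. Put $\ell_n(\theta)=\sum_{i\le n}\log f_\theta(Y_i\given X_i)$ on $\Theta$ and $\ell_n=-\infty$ elsewhere, and let
\[
A_{n,\theta}(t)=\ell_n(\theta+t)-\ell_n(\theta).
\]
The estimator $\mle_n$ is any $\Falg_n$-measurable global maximiser of $\ell_n$. `Almost every $\theta$' refers to Lebesgue measure, and $N$ is a standard normal vector in $\reals^p$.

\subsection{H\"older differentiability in quadratic mean (H-DQM)}
Except in Theorem~\ref{thm:concave}, we take $\Theta$ compact and convex with non-empty interior, and consider \emph{index models}
\[
f_\theta(y\given X_i)=g(y\given Z_i^\top\theta).
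\]
Here $Z_i\in\reals^p$ is a function of $X_i$, and $\{g(\cdot\given\eta):\eta\in\reals\}$ is a family of densities. Write $s_\eta=\sqrt{g(\cdot\given\eta)}$, and $\vbb{\cdot}_\mu$ for the norm of $L^2(\mu)$.

\begin{definition}{\sc (H-DQM)}.
The family $g$ is H-DQM if there are a jointly measurable $\dot s_\eta(y)$ and a $\kappa\in(0,1]$ such that (i) $s_{\eta'}(y)-s_\eta(y)=\int_\eta^{\eta'}\dot s_v(y)\,\dd v$ for all $y,\eta,\eta'$; (ii) on each bounded interval, $\vbb{\dot s_\eta-\dot s_{\eta'}}_\mu\le C|\eta-\eta'|^\kappa$ for some $C$; and (iii) the information $j(\eta)=4\vbb{\dot s_\eta}_\mu^2$ is finite and positive, and distinct values of $\eta$ give distinct laws.
\end{definition}

The definition does not involve the design. It covers \eqref{eq:binary} whenever $H'$ is positive and locally $\kappa$-H\"older. This includes the logit and probit links, and also the Cauchy link and links with a background response rate, which are not log-concave. It also covers linear regression with normal, Cauchy or Laplace errors, and with gamma errors of shape three, for which the score has no fourth moment.

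Let $u_i=2(\dot s_\eta/s_\eta)(Y_i)$ at $\eta=Z_i^\top\theta$, and define
\[
S_n(\theta)=\sum_{i\le n}u_iZ_i,\qquad I_n(\theta)=\sum_{i\le n}j(Z_i^\top\theta)Z_iZ_i^\top,\qquad G_n=\sum_{i\le n}Z_iZ_i^\top,\qquad Q_n(t)=t^\top G_nt .
\]
With $\lambda_n$ the smallest eigenvalue of $G_n$, our results hold on the event
\[
\Ev=\Big\{\sup_i\vbb{Z_i}<\infty\ \text{ and }\ \lambda_n\to\infty\Big\}.
\]
Since $j$ is continuous and positive, on $\Ev$ there is a finite $C$ with $C^{-1}G_n\preceq I_n(\theta)\preceq CG_n$ for all $n$ and all $\theta\in\Theta$, where $\preceq$ is the positive semidefinite order. For the same reason,
\begin{equation}\label{eq:loewner}
\{1-o(1)\}I_n(\theta_n)\preceq I_n(\theta_n')\preceq\{1+o(1)\}I_n(\theta_n)\qquad\text{whenever }\theta_n-\theta_n'\to0 .
\end{equation}

\begin{proposition}\label{prop:laq}
Suppose that $g$ is H-DQM. For every design and every inner point $\theta$ of $\Theta$, the following hold $\prob_\theta$-almost surely on $\Ev$. For each $K$,
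\begin{equation}\label{eq:local}
\sup_{Q_n(t)\le K}\big|A_{n,\theta}(t)-t^\top S_n(\theta)+\half t^\top I_n(\theta)t\big|\to0,
\end{equation}
and there is a finite random $C$ such that
\begin{equation}\label{eq:global}
A_{n,\theta}(t)\le t^\top S_n(\theta)-Q_n(t)/C+C\qquad\text{for all $n$ and $t$.}
\end{equation}
\end{proposition}
\begin{proof}
This is proved in the Appendix.
\end{proof}

The set $\{Q_n\le K\}$ is a random ellipsoid of unrestricted eccentricity, whose orientation the design can steer. A union bound over orientations would cost a factor $\log\lambda_{\max}$. The proposition says that only the linear term $t^\top S_n$ can incur this cost. The remainder is of higher order in $Z_i^\top t$, and in the whole infinite experiment only $O(\eps^{-1}\log\eps^{-1})$ observations can have leverage above $\eps$ at the time they are made.

\subsection{Techniques for dispensing with stability}
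We first record how expansions such as \eqref{eq:local} and \eqref{eq:global} are used.

\begin{lemma}\label{lem:shape}
Let $a_n:\reals^p\to[-\infty,\infty)$ be measurable, with maximisers $\widehat h_n$. Suppose that $a_n(h)\le C-\vbb h$, and that $a_n(h)-h^\top\Delta_n+\half\vbb h^2\to0$ uniformly on bounded sets for a bounded sequence $\Delta_n$. Then $\widehat h_n-\Delta_n\to0$ and $\liminf\int e^{a_n}>0$. If $h$ has density proportional to $e^{a_n}$, then $h-\widehat h_n$ tends to $N$ in total variation, and its first absolute moment converges.
\end{lemma}
\begin{proof}
By passing to subsequences we may assume that $\Delta_n\to\Delta$. Since $a_n(\widehat h_n)\ge a_n(0)\to0$, the maximisers are bounded, and so they converge to the unique maximiser $\Delta$ of the limit. The other claims follow by dominated convergence.
\end{proof}

The difficulty is that $I_n^{-1/2}S_n$ need not be bounded in probability at a given $\theta$. We therefore draw the parameter $\vartheta$ uniformly from $\Theta$, purely as a device of proof. Let $\bprob$ be the joint law of $\vartheta$ and the data. The design does not involve the parameter, so the conditional law $\Pi_n$ of $\vartheta$ given $\Falg_n$ has density proportional to $e^{\ell_n}$. Put $\widehat I_n=I_n(\mle_n)$.

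\begin{lemma}\label{lem:bvm}
Suppose that $g$ is H-DQM. Then, $\bprob$-almost surely on $\Ev$: {\rm(i)} $\mle_n\to\vartheta$, and $Q_n(\widetilde\theta_n-\mle_n)\to0$ for every other sequence $\widetilde\theta_n$ of maximisers; {\rm(ii)} the total variation distance between $\Pi_n$ and $\mathrm N(\mle_n,\widehat I_n^{-1})$ tends to zero; and {\rm(iii)} for some finite random $C$ and all large $n$,
\begin{equation}\label{eq:expmoment}
\int\exp\{Q_n(\theta-\mle_n)/C\}\,\Pi_n(\dd\theta)\le C .
\end{equation}
\end{lemma}
\begin{proof}
This is proved in the Appendix.
\end{proof}

The next lemma leads from posterior statements back to a fixed parameter. It holds for any model, any prior, and any $\Falg_n$-measurable vectors $\mle_n$ and matrices $R_n$. Write $T_n(\theta)=R_n(\mle_n-\theta)$.

\begin{lemma}\label{lem:average}
Let $\tau_1\le\tau_2\le\cdots$ be stopping times, and let $\chi_k\in\{0,1\}$ be $\Falg_{\tau_k}$-measurable and zero on $\{\tau_k=\infty\}$. Suppose that, for constants $C$ and $\rho<1$,
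\[
\chi_l\chi_k\int\vbb{R_{\tau_l}(\theta-\mle_{\tau_k})}\,\Pi_{\tau_k}(\dd\theta)\le C\rho^{k-l}\qquad(l<k).
\]
Then for each bounded Lipschitz function $F$, $\bprob$-almost surely,
\[
\frac1K\sum_{k\le K}\chi_k\Big\{F(T_{\tau_k}(\vartheta))-\int F(T_{\tau_k}(\theta))\,\Pi_{\tau_k}(\dd\theta)\Big\}\to0 .
\]
\end{lemma}
\begin{proof}
We may assume that $F$ is $1$-Lipschitz and $|F|\le1$. Call the $k$th term $\xi_k(\vartheta)$. Then $|\xi_k|\le2$ and $\bE[\xi_k(\vartheta)\given\Falg_{\tau_k}]=0$. For $l<k$, the variable $\xi_l(\mle_{\tau_k})$ is $\Falg_{\tau_k}$-measurable, and hence orthogonal to $\xi_k(\vartheta)$. Subtracting it gives
\[
|\bE\,\xi_l(\vartheta)\xi_k(\vartheta)|\le2\,\bE\big[\chi_l\chi_k\vbb{R_{\tau_l}(\vartheta-\mle_{\tau_k})}\big]\le2C\rho^{k-l}.
\]
The average therefore has second moment $O(1/K)$, and tends to zero almost surely along the squares. As the terms are bounded, it does so along the full sequence.
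\end{proof}

\subsection{From the expansion to asymptotic normality}
Let $R_n$ be any $\Falg_n$-measurable square matrix with $R_n^\top R_n=\widehat I_n$, so that $T_n(\theta)=R_n(\mle_n-\theta)$ is the studentised error. We call a sequence of stopping times \emph{geometric} on a sample path if all of them are finite and, for some $r$, $G_{\tau_{k+r}}\succeq2G_{\tau_k}$ for all large $k$. The successive doubling times $\tau_{k+1}=\min\{n>\tau_k:G_n\succeq2G_{\tau_k}\}$ are always geometric on $\Ev$. So is $\tau_k=2^k$, provided $\liminf\lambda_n/n>0$.

\begin{theorem}\label{thm:main}
Suppose that $g$ is H-DQM, and let the design \eqref{eq:design} be arbitrary.
\begin{enumerate}
\item[\rm(a)] Let $\theta$ be an inner point with $\prob_\theta(\Ev)=1$. Suppose that $B_nI_n(\theta)B_n\to J$ in probability, where $B_n\to0$ and $J$ are non-random positive definite matrices. Then $B_n^{-1}(\mle_n-\theta)\to\mathrm N(0,J^{-1})$ in distribution.
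\item[\rm(b)] For almost every $\theta$, $\prob_\theta$-almost surely on $\Ev$,
\[
\vbb{\mle_n-\theta}^2=O(\lambda_n^{-1}\log\log\lambda_n).
\]
\item[\rm(c)] Let $\tau_1\le\tau_2\le\cdots$ be stopping times. For almost every $\theta$, $\prob_\theta$-almost surely on the part of $\Ev$ where $(\tau_k)$ is geometric,
\[
\frac1K\sum_{k\le K}F(T_{\tau_k}(\theta))\to\E F(N)\qquad\text{for all bounded continuous $F$.}
\]
\item[\rm(d)] For every probability density $\pi$ on $\Theta$ and every bounded measurable $F$,
\[
\int\E_\theta\big[\{F(T_n(\theta))-\E F(N)\}\one_{\Ev}\big]\,\pi(\theta)\,\dd\theta\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The proof of Proposition~\ref{prop:laq} shows that $\E_iu_i=0$, that $\E_iu_i^2=j(Z_i^\top\theta)$, and that $\E_i|u_i|^{2+\kappa}$ is bounded when $Z_i$ is. Hence $\sum_{i\le n}\E_i\vbb{u_iB_nZ_i}^{2+\kappa}=O_p(\vbb{B_n}^\kappa)$, and the martingale central limit theorem \citep{helland} gives $B_nS_n\to\mathrm N(0,J)$. In particular $\Delta_n=I_n^{-1/2}S_n$ is $O_p(1)$. By Proposition~\ref{prop:laq}, almost surely Lemma~\ref{lem:shape} applies to $a_n(h)=A_{n,\theta}(I_n^{-1/2}h)$ along every subsequence on which $\Delta_n$ is bounded. Thus $I_n^{1/2}(\mle_n-\theta)=\Delta_n+o_p(1)$, and so $B_n^{-1}(\mle_n-\theta)=(B_nI_nB_n)^{-1}B_nS_n+o_p(1)$.

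By Fubini's theorem it suffices to prove (b) and (c) under $\bprob$, with $\vartheta$ in place of $\theta$. By Lemma~\ref{lem:bvm}(i), $\vartheta\one_\Ev$ is $\Falg_\infty$-measurable up to a null set.

(b) Let $\sigma_k=\inf\{n:\lambda_n\ge2^k\}$, and fix an integer $C$. Consider the event that $\sigma_k<\infty$, that \eqref{eq:expmoment} holds at $n=\sigma_k$, and that $2^k\vbb{\vartheta-\mle_{\sigma_k}}^2>2C\log k$. By Markov's inequality its probability is at most $C/k^2$. By the Borel--Cantelli lemma and Lemma~\ref{lem:bvm}(iii), $\Ev$ is therefore almost surely the union over integers $C'$ of the events
\[
\Ev_{C'}=\Ev\cap\big\{\vbb{\vartheta-\mle_{\sigma_k}}^2\le C'2^{-k}\log k\ \text{ for all }k\ge2\big\}.
\]
These are in $\Falg_\infty$ up to null sets, so $\bprob(\Ev_{C'}\given\Falg_n)\to1$ on $\Ev_{C'}$. Take $k=\lfloor\log_2\lambda_n\rfloor$, so that $\sigma_k\le n$, and put $\delta_n^2=C'2^{-k}\log k$. On $\Ev_{C'}$, the ball of radius $\delta_n$ about $\mle_{\sigma_k}$ then has $\Pi_n$-mass tending to one. By \eqref{eq:expmoment}, so has the ball of the same radius about $\mle_n$. The two balls eventually meet, and hence $\vbb{\mle_n-\vartheta}\le3\delta_n$.

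(c) For an integer $C$, let $\chi_k$ be the indicator that $k\ge C$, that $\tau_k<\infty$, and that
\[
\int\vbb{R_{\tau_l}(\theta-\mle_{\tau_k})}\,\Pi_{\tau_k}(\dd\theta)\le C2^{-(k-l)/C}\qquad\text{for }C\le l\le k .
\]
Lemma~\ref{lem:average} applies for each $C$. On the event under consideration, $\vbb{R_{\tau_l}t}^2$ is at most a constant times $2^{-(k-l)/r}Q_{\tau_k}(t)$ for all large $l\le k$. By \eqref{eq:expmoment}, there is thus some $C$ for which $\chi_k=1$ for all $k\ge C$. By Lemma~\ref{lem:bvm}(ii), $\int F(T_{\tau_k})\,\dd\Pi_{\tau_k}\to\E F(N)$. This proves the claim for a countable convergence-determining class of bounded Lipschitz functions, which is enough.

(d) The variable $V=\mathrm{vol}(\Theta)\pi(\vartheta)\one_\Ev$ is integrable and $\Falg_\infty$-measurable up to a null set, so $\bE[V\given\Falg_n]\to V$ in $L^1$. The quantity in (d) is therefore
\[
\bE\big[V\{F(T_n(\vartheta))-\E F(N)\}\big]=\bE\Big[V\Big\{\int F(T_n)\,\dd\Pi_n-\E F(N)\Big\}\Big]+o(1),
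\]
which tends to zero by Lemma~\ref{lem:bvm}(ii) and dominated convergence.
\end{proof}

With $B_n=n^{-1/2}\Id$, part (a) is the conclusion of \citet{csh} without concavity or fourth moments. Parts (b)--(d) assume nothing about the design beyond $\Ev$. Part (b) replaces the rate $\log\lambda_{\max}/\lambda_{\min}$ of \citet{laiwei} by the iterated logarithm rate, which cannot be improved even for i.i.d.\ data. Their example of inconsistency shows that a null set must be excluded.

Part (c) is an almost sure central limit theorem in the sense of \citet{brosamler} and \citet{schatte}. If a Wald region is reported each time the design matrix has doubled, the long-run proportion of regions containing $\theta$ equals the nominal level. Part (d) implies that, for almost every $\theta$ with $\prob_\theta(\Ev)=1$, the standard normal is the only law to which $T_n(\theta)$ can converge. Since $R_n$ may be rotated in a data-dependent way, (c) and (d) also cover studentised linear contrasts.

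We next leave the index models and return to the general setting of \citet{csh}. With $u_\theta(y\given x)$ the score, put
\[
D_{\theta,h}(x)=\int\Big\{\sqrt{f_{\theta+h}(y\given x)}-\sqrt{f_\theta(y\given x)}-\half h^\top u_\theta(y\given x)\sqrt{f_\theta(y\given x)}\Big\}^2\dd\mu(y).
\]
Write $u_{\theta,i}=u_\theta(Y_i\given X_i)$ and $J_n=n^{-1}\sum_{i\le n}\E_iu_{\theta,i}u_{\theta,i}^\top$. Call an inner point $\theta$ \emph{regular} if, under $\prob_\theta$, both $J_n$ and $J_n^{-1}$ are $O_p(1)$ and, for all $h$ and $\eps>0$,
\begin{equation}\label{eq:regular}
\sum_{i\le n}D_{\theta,h/\sqrt n}(X_i)=o_p(1),\qquad\frac1n\sum_{i\le n}\E_i\big[\vbb{u_{\theta,i}}^2\one\{\vbb{u_{\theta,i}}>\eps\sqrt n\}\big]=o_p(1).
\end{equation}

\begin{theorem}\label{thm:concave}
Let $f_\theta$ be any model for which $\Theta$ is convex and $\ell_n$ is concave, with $\mle_n$ defined arbitrarily when no maximiser exists.
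\begin{enumerate}
\item[\rm(a)] If $\theta$ is regular and $J_n$ tends in probability to a non-random $J$, then $\sqrt n(\mle_n-\theta)\to\mathrm N(0,J^{-1})$ in distribution.
\item[\rm(b)] Let $n_k$ be non-random with $\inf_kn_{k+1}/n_k>1$. For almost every regular $\theta$, whether or not $J_n$ converges, and for all bounded continuous $F$,
\[
\frac1K\sum_{k\le K}F\big((n_kJ_{n_k})^{1/2}(\mle_{n_k}-\theta)\big)\to\E F(N)\qquad\text{in $\prob_\theta$-probability.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in the Appendix.
\end{proof}

S-DQM requires the first sum in \eqref{eq:regular} to vanish in mean, and bounded fourth moments imply the second condition. Theorem~\ref{thm:concave} therefore contains Theorem~2.1 of \citet{csh}. The weakening to a Lindeberg condition in (a) is classical \citep{jeganathan,hjortpollard}. The new assertion is (b).

\section{Illustration: Randomly calibrated designs}\label{sec:3}
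The average over $\theta$ in Theorem~\ref{thm:main}(d) can be produced by the experimenter, through the familiar link between equivariance and Bayesian coverage. Let an arbitrary rule of the form \eqref{eq:design} generate \emph{nominal} covariates $z_i$ from the earlier nominal covariates, responses and noise. Before the first trial, draw an invertible matrix $L$ independently of the noise, and run trial $i$ at $Z_i=Lz_i$. The rule does not see $L$. The estimator is the usual one, computed from the pairs $(Z_i,Y_i)$. In this section $R_n$ is the upper triangular Cholesky factor of $\widehat I_n$.

\begin{theorem}\label{thm:calibration}
Suppose that $g$ is H-DQM, that the true value $\theta_0$ is an inner point of $\Theta$, that $L^\top\theta_0$ has a Lebesgue density, and that $\Ev$ has probability one. Then $\mle_n\to\theta_0$ almost surely and $\vbb{T_n(\theta_0)}^2\to\chi^2_p$ in distribution. If $L$ is lower triangular with positive diagonal, then $T_n(\theta_0)\to N$ in distribution.
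\end{theorem}
\begin{proof}
Given $L$, the nominal data $(z_i,Y_i)$ follow the uncalibrated design with parameter $\vartheta=L^\top\theta_0$. The event $\Ev$ is the same for $(z_i)$ as for $(Z_i)$. It is enough to argue conditionally on $\vbb L\le b$, for each large $b$. Then $\vartheta$ still has a density, and all the sets $L^\top\Theta$ lie in one closed ball $\Theta'$. Let primes denote quantities computed from the nominal data with parameter set $\Theta'$.

By Theorem~\ref{thm:main}(d), $T_n'(\vartheta)\to N$. By Lemma~\ref{lem:bvm}(i), all maximisers of $\ell_n'$ tend to $\vartheta$, which is an inner point of $L^\top\Theta$. As $\ell_n(\theta)=\ell_n'(L^\top\theta)$ on $\Theta$, the vector $L^\top\mle_n$ is eventually one of these maximisers, and consistency follows. By Lemma~\ref{lem:bvm}(i) and \eqref{eq:loewner}, using it in place of $\mle_n'$ multiplies $R_n'$ on the left by $\Id+o(1)$ and changes $T_n'(\vartheta)$ by $o_p(1)$. After this replacement $\widehat I_n=L\widehat I_n'L^\top$, so $\vbb{T_n(\theta_0)}=\vbb{T_n'(\vartheta)}$. In the triangular case $R_n=R_n'L^\top$, and $T_n(\theta_0)=T_n'(\vartheta)$.
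\end{proof}

The law of $L$ may be concentrated as close to the identity as one likes. The probabilities in the theorem include the draw of $L$, as in any randomised experiment. For a single stimulus, it is enough to randomise its origin and unit.

\begin{corollary}\label{cor:fieller}
Let $g$ be H-DQM and $Z_i=(1,X_i)^\top$, where $X_i=\nu+\sigma x_i$ for nominal stimuli $x_i$, and $(\nu,\sigma)$ has a density on $\reals\times(0,\infty)$. Let $\theta_0=(\alpha,\beta)^\top$ be any inner point with $\beta\neq0$. Suppose that, almost surely,
\begin{equation}\label{eq:spread}
\sup_i|X_i|<\infty\qquad\text{and}\qquad\sum_i(X_i-x)^2=\infty\ \text{ for every }x\in\reals .
\end{equation}
Then $T_n(\theta_0)\to N$, and $c^\top(\mle_n-\theta_0)/(c^\top\widehat I_n^{-1}c)^{1/2}\to\mathrm N(0,1)$ for every $c\ne0$.
\end{corollary}
\begin{proof}
If $\lambda_n$ stays bounded, compactness gives a unit vector $t$ with $\sum_i(Z_i^\top t)^2<\infty$, contrary to \eqref{eq:spread}. The matrix $L$ has rows $(1,0)$ and $(\nu,\sigma)$, and $\vartheta=(\alpha+\beta\nu,\beta\sigma)^\top$ has a density. So Theorem~\ref{thm:calibration} applies.

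In the notation of its proof, let $c'=L^{-1}c$ and $d_n=(R_n')^{-\top}c'$. The studentised contrast equals $d_n^\top T_n'(\vartheta)/\vbb{d_n}+o_p(1)$. Put
\[
c_n=c'+(0,1)^\top\,c'^\top(\vartheta-\mle_n')/\mle_{n,2}' .
\]
This vector has the same first coordinate as $c$ and satisfies $c_n^\top\mle_n'=c^\top\theta_0$, so it is a function of the nominal data alone. Since $\mle_{n,2}'\to\beta\sigma\ne0$,
\[
\vbb{(R_n')^{-\top}c_n-d_n}\le\vbb{(R_n')^{-1}}\,\vbb{d_n}\,\vbb{T_n'(\vartheta)}/|\mle_{n,2}'|=o_p(\vbb{d_n}).
\]
Up to $o_p(1)$, the unit vector $d_n/\vbb{d_n}$ is thus a function of the nominal data. Theorem~\ref{thm:main}(d), with a correspondingly rotated root, finishes the proof.
\end{proof}

Taking $c=(1,\gamma)^\top$, with $\gamma$ a true quantile, shows that Fieller's confidence set has the nominal asymptotic coverage. Condition \eqref{eq:spread} holds for any bounded sequence of stimuli that fails to converge. It thus holds for an up-and-down design on a bounded range, with any adaptive choice of step sizes bounded away from zero. We now check it for two harder designs in the model \eqref{eq:binary}, where $\beta>0$ and $H$ is a distribution function satisfying H-DQM.

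\subsection{Robbins--Monro}
The design of \citet{robbins} for the $q$th quantile $\gamma$, with $0<q<1$, sets $X_1=\nu$ and $X_{i+1}=X_i-\sigma(Y_i-q)/i$. It has the form required in Corollary~\ref{cor:fieller}. By \citet{blum}, $e_i=X_i-\gamma\to0$ almost surely, so we only need $\sum e_i^2=\infty$. Squaring the recursion, multiplying by $i$ and summing gives
\[
ne_{n+1}^2=\sum_{i\le n}e_i^2-2\sigma\sum_{i\le n}e_i(Y_i-q)+\sigma^2\sum_{i\le n}(Y_i-q)^2/i .
\]
On the event $\sum e_i^2<\infty$ the middle sum converges almost surely, because its terms have conditional means and variances of order $e_i^2$. The last sum diverges, since $|Y_i-q|\ge\min(q,1-q)$. Then $ne_{n+1}^2\to\infty$, which is a contradiction. Hence \eqref{eq:spread} holds, and with a random starting point and gain the studentised estimator is asymptotically normal, although the limit of $J_n$ is singular.

\subsection{Langlie}
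The original Langlie design has limits $a<b$, assumed to enclose the median, and starts at their midpoint. After trial $n$, it finds the largest $m$ such that trials $m,\dots,n$ contain equally many successes and failures, and sets $X_{n+1}=(X_m+X_n)/2$. If there is no such $m$, it averages $X_n$ with $a$ when $Y_n=1$, and with $b$ when $Y_n=0$. This has the required form, with $\nu=a$ and $\sigma=b-a$.

\citet{christensen} showed that the stimuli almost surely fail to converge, which gives \eqref{eq:spread}. In our setting the argument is short. The success probabilities are bounded away from zero and one, so arbitrarily long runs occur and the walk $\Sigma_n=\sum_{i\le n}(2Y_i-1)$ is unbounded. Suppose it is unbounded above, the other case being symmetric. At each new maximum $X_{n+1}=(a+X_n)/2$, so the only possible limit of $X_n$ is $a$. But then $\Sigma_n/n\to2H(\alpha+\beta a)-1<0$, a contradiction.

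Corollary~\ref{cor:fieller} therefore gives asymptotic normality for Langlie's unmodified rule, provided $(a,b)$ is drawn from a density supported on pairs that enclose the median. For this design with fixed limits, and for Robbins--Monro with fixed constants, we obtain parts (b)--(d) of Theorem~\ref{thm:main}. We do not claim ordinary convergence at every $\theta$ in those cases.

\section{An unstable design}\label{sec:4}
We now show that Theorems~\ref{thm:main}(c) and~\ref{thm:concave}(b) cannot be strengthened in the obvious ways. Let $Y_i=\theta Z_i+\epsilon_i$ with independent standard normal errors, and let $\Theta$ be a compact interval. Then $I_n=\sum_{i\le n}Z_i^2$, and we take $R_n=I_n^{1/2}$.

\begin{proposition}\label{prop:sharp}
There is a design with $1\le Z_i\le2$ for which the following hold.
\begin{enumerate}
\item[\rm(i)] At no inner point $\theta$ do the laws of $T_n(\theta)$, or their arithmetic means over $n$, converge to $\mathrm N(0,1)$.
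\item[\rm(ii)] For $\tau_k=2\cdot9^k$, the conclusion of Theorem~\ref{thm:main}(c) fails, even in probability, on a set of parameters that is residual and has Hausdorff dimension one.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $m_k=9^k$ for $k\ge0$, let $Z_1=\sqrt2$, and let $\widetilde\theta_n$ be the least squares estimator. After trial $m_k$, set $\zeta_k=1$ with probability $\half\{1+\cos(\sqrt{2m_k}\,\widetilde\theta_{m_k})\}$, and $\zeta_k=2$ otherwise. Use $Z_i=\zeta_k$ for $m_k<i\le2m_k$, and $Z_i=\{(16-\zeta_k^2)/7\}^{1/2}$ for $2m_k<i\le m_{k+1}$. Then $I_{m_k}=2m_k$ for all $k$. At an inner point, $\mle_n=\widetilde\theta_n$ eventually, so we may study $\widetilde T_n=I_n^{-1/2}S_n$, where $S_n=\sum_{i\le n}Z_i\epsilon_i$.

The process $\exp(\ii tS_n+t^2I_n/2)$ is a martingale and $I_{m_k}$ is non-random. Hence $\widetilde T_{m_k}$ is exactly standard normal. Also, $\sqrt{2m_k}\,\widetilde\theta_{m_k}=\widetilde T_{m_k}+\varphi_k$ with $\varphi_k=\sqrt2\,3^k\theta$. For $m_k<n\le m_{k+1}$ we have
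\[
\widetilde T_n=a\widetilde T_{m_k}+(1-a^2)^{1/2}N',\qquad a=(2m_k/I_n)^{1/2},
\]
where $N'$ is standard normal and independent of $(\widetilde T_{m_k},\zeta_k)$. Let $a_1$ and $a_2$ be the values of $a$ when $\zeta_k=1$ and $\zeta_k=2$. From $\E\,e^{\ii aN}\cos(N+\varphi)=e^{-(a^2+1)/2}\cosh(a-\ii\varphi)$ we get
\begin{equation}\label{eq:cf}
\E_\theta e^{\ii\widetilde T_n}-e^{-1/2}=\frac1{2e}\big\{(\cosh a_1-\cosh a_2)\cos\varphi_k-\ii(\sinh a_1-\sinh a_2)\sin\varphi_k\big\}.
\end{equation}
Here $a_1\ge a_2\ge1/3$ throughout the block, and $a_1-a_2$ is bounded away from zero for $2m_k\le n\le3m_k$. The sum of \eqref{eq:cf} over the block therefore has modulus at least a positive constant times $m_k$, whatever the value of $\varphi_k$. This proves (i).

At $n=2m_k$, the numbers $a_1>a_2$ do not depend on $k$. The conclusion of Theorem~\ref{thm:main}(c) at $\theta$ would thus force $K^{-1}\sum_{k\le K}\exp(2\pi\ii3^kx)\to0$, where $x=\theta/(\sqrt2\pi)$. The set of $x$ for which the real part of this average has upper limit one is a $G_\delta$ set containing the triadic rationals, so it is residual.

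Next let the ternary digits $d_l$ of $x$ be independent, with probabilities $\frac13+2\eps,\frac13-\eps,\frac13-\eps$. By the ergodic theorem the average tends almost surely to $\prod_{l\ge1}\E\exp(2\pi\ii d_l/3^l)$. This is not zero, since the first factor is $3\eps$, and the others have positive real part and are $1+O(3^{-l})$. The dimension of the law of $x$ is the entropy of a digit divided by $\log3$ \citep{billingsley}, which tends to one as $\eps\to0$. Adding a triadic rational to $x$ does not affect the limit, so the exceptional set has dimension one in every interval.
\end{proof}

In this example the log-likelihood is quadratic, $1\le J_n\le4$, and every inner point is regular. Of the conditions of \citet{csh}, only the convergence of $J_n$ fails.

\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

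\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:laq}}
The main step is a bound that is uniform over time. Its counting argument is the determinant inequality of \citet{laiwei}, in a form familiar from linear bandits \citep[Chapter~19]{lattimore}. Sorting observations by leverage goes back to \citet{auer}, and the exponential supermartingale below is used by \citet{bercu}. The value of $C$ may change from line to line.

\begin{lemma}\label{lem:uniform}
Let $Z_i$ be $\Falg_{i-1}$-measurable with $\vbb{Z_i}\le1$. Let $\phi_i$ be an $\Falg_i$-measurable random function on $[-1,1]$ such that, for constants $C$ and $\kappa\in(0,1]$ and all $0<\delta\le1$,
\begin{equation}\label{eq:phi}
\E_i\sup_{|v|\le\delta}\phi_i(v)^2\le C\delta^{2+\kappa},\qquad\E_i\sup_{v\ne v'}\frac{|\phi_i(v)-\phi_i(v')|}{|v-v'|^{1/2}}\le C .
\end{equation}
Put $M_n(t)=\sum_{i\le n}\{\phi_i(Z_i^\top t)-\E_i\phi_i(Z_i^\top t)\}$. Then almost surely, for every $K$,
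\[
\sup_{n,\ \vbb t\le1}\frac{|M_n(t)|}{\{1+Q_n(t)\}^{2/3}}<\infty,\qquad\lim_{\eps\to0}\ \sup_{n,\ \vbb t\le\eps,\ Q_n(t)\le K}|M_n(t)|=0 .
\]
\end{lemma}

\begin{proof}
Define the leverages $w_i=Z_i^\top(\Id+G_i)^{-1}Z_i\in[0,1)$, which are $\Falg_{i-1}$-measurable. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lev}
(Z_i^\top t)^2\le w_i\{1+Q_n(t)\}\qquad(i\le n,\ \vbb t\le1).
\end{equation}
Take any indices $i_1<\dots<i_k$, and let $P_l=\Id+\sum_{r\le l}Z_{i_r}Z_{i_r}^\top$. Then
\[
w_{i_l}\le Z_{i_l}^\top P_l^{-1}Z_{i_l}=1-\frac{\det P_{l-1}}{\det P_l}\le\log\frac{\det P_l}{\det P_{l-1}},
\]
so any $k$ leverages sum to at most $p\log(1+k)$. For $m\ge1$, let class $m$ consist of the $i$ with $2^{-m}<w_i\le2^{1-m}$. It follows that, on every sample path, class $m$ has at most $Cm2^m$ members. In particular,
\begin{equation}\label{eq:levsum}
\sum_{i=1}^\infty w_i^{1+\kappa/2}\le C .
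\end{equation}
An index in no class has $Z_i=0$, and contributes nothing because $\phi_i(0)=0$.

Let $M_n^m$ be the part of $M_n$ that comes from class $m$. For integers $q\ge1$, put
\[
\Xi_{m,q}=\sup\{|M_n^m(t)|:n\ge1,\ \vbb t\le1,\ Q_n(t)\le2^q\},\qquad\delta=\min(1,2^{(q-m+2)/2}).
\]
Let $\widetilde M_n(t)$ be defined as $M_n^m(t)$, but with each $Z_i^\top t$ truncated to $[-\delta,\delta]$. By \eqref{eq:lev}, the two agree on the set defining $\Xi_{m,q}$. For fixed $t$, $\widetilde M_n(t)$ is a martingale, with increments $d_i$, say. With $F_i=\sup_{|v|\le\delta}|\phi_i(v)|$, we have for every $t$
\[
\sum_i(d_i^2+\E_id_i^2)\le V:=\sum_{i\text{ in class }m}\{(F_i+\E_iF_i)^2+\E_iF_i^2\}.
\]
Class membership is predictable, so $\E V\le Cm2^m\delta^{2+\kappa}\le Cm2^q\delta^\kappa$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It shows that, for $b>0$,
\[
\exp\Big\{\pm b\widetilde M_n(t)-\half b^2\sum_{i\le n}(d_i^2+\E_id_i^2)\Big\}
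\]
is a supermartingale. Let $\mathcal T$ be a $16^{-m}$-net of the unit ball with $\log|\mathcal T|\le Cm$. By the maximal inequality and a union bound,
\[
\prob\Big(b\max_{t\in\mathcal T}\sup_n|\widetilde M_n(t)|>x+\half b^2V\Big)\le2|\mathcal T|e^{-x}.
\]
Integration gives $\E\max_{\mathcal T}\sup_n|\widetilde M_n|\le Cm/b+\half b\,\E V$. We choose $b=(2^q\delta^\kappa)^{-1/2}$. By the second condition in \eqref{eq:phi}, passing from $\mathcal T$ to the whole ball adds at most $Cm2^m4^{-m}$ to the expectation. As $\delta^{\kappa/2}\ge2^{-m}$, we conclude that
\[
\E\,\Xi_{m,q}\le Cm2^{q/2}\min(1,2^{\kappa(q-m+2)/4}),\qquad\text{and so}\qquad\E\sum_m\Xi_{m,q}\le Cq^22^{q/2}.
\]
Hence $\sum_q2^{-2q/3}\sum_m\Xi_{m,q}$ is almost surely finite. Taking the least $q\ge1$ with $Q_n(t)\le2^q$ gives the first claim.

For the second, fix $q$ with $2^q\ge K$. Each class is finite and its terms are continuous and vanish at $t=0$. Thus $\sup_{n,\vbb t\le\eps}|M_n^m(t)|\to0$ as $\eps\to0$, for each $m$. The claim follows by dominated convergence in $m$, with the summable bound $\Xi_{m,q}$.
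\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laq}]
It suffices to work on $\Ev\cap\{\sup_i\vbb{Z_i}\le b\}$ for a fixed $b$. In what follows we discard the terms with $\vbb{Z_i}>b$, setting $Z_i=0$ and $\phi_i=0$ for them. This is a predictable operation and changes nothing on that event. After rescaling $Z_i$, $\theta$ and $\eta$, we may assume that $\vbb{Z_i}\le1$ and that $\Theta$ has diameter at most one. All values of $\eta$ below lie in a fixed bounded interval, and the constants are uniform over it.

We begin with one observation. Let $\eta=Z_i^\top\theta$ and, for $|v|\le1$,
\[
W_i(v)=2\{s_{\eta+v}(Y_i)/s_\eta(Y_i)-1\},\qquad r_i(v)=W_i(v)-vu_i .
\]
Write $\overline W_i(\delta)$ and $\overline r_i(\delta)$ for the suprema of their absolute values over $|v|\le\delta$. By H-DQM, $\dot s_\eta$ is the derivative of $s_\eta$ in $L^2(\mu)$. Since $s_\eta\ge0$ and $\vbb{s_\eta}_\mu=1$, it vanishes almost everywhere on $\{s_\eta=0\}$ and is orthogonal to $s_\eta$. Thus $\E_iu_i=0$ and $\E_iu_i^2=j(\eta)$. By the Cauchy--Schwarz inequality,
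\begin{equation}\label{eq:r}
\E_i\overline r_i(\delta)^2\le4\delta\int_{-\delta}^\delta\vbb{\dot s_{\eta+v}-\dot s_\eta}_\mu^2\,\dd v\le C\delta^{2+2\kappa},
\end{equation}
and similarly
\begin{equation}\label{eq:holder}
\E_i\sup_{v\ne v'}\frac{\{W_i(v)-W_i(v')\}^2}{|v-v'|}\le\int_{-1}^1j(\eta+v)\,\dd v\le C .
\end{equation}
Because $W_i\ge-2$, we have $\overline r_i(\delta)\ge\delta|u_i|-2$. So \eqref{eq:r} gives $\E_iu_i^2\one\{|u_i|>4/\delta\}\le C\delta^{2\kappa}$, and therefore $\E_i|u_i|^{2+\kappa}\le C$.

Let $\omega(x)=\min(|x|^3,x^2)$. Then $\omega(x)\le|x|^{2+\kappa}$ and $\omega(x+x')\le8\{\omega(x)+\omega(x')\}$. Since $\overline W_i(\delta)\le\delta|u_i|+\overline r_i(\delta)$, it follows that
\begin{equation}\label{eq:omega}
\E_i\,\omega(\overline W_i(\delta))\le C\delta^{2+\kappa}.
\end{equation}
Let $\psi(x)=2\log(1+x/2)$ for $x\ge-1$, continued along its tangent for $x<-1$. This function is concave and $2$-Lipschitz. For $x\ge-2$,
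\[
2\log(1+x/2)\le\psi(x)\le x,\qquad\{\psi(x)-x\}^2+|\psi(x)-x+\quart x^2|\le C\omega(x).
\]
By \eqref{eq:r}--\eqref{eq:omega}, the functions $\phi_i(v)=\psi(W_i(v))-vu_i$ satisfy \eqref{eq:phi}. Moreover,
\[
\E_iW_i(v)=-\vbb{s_{\eta+v}-s_\eta}_\mu^2=-\quart j(\eta)v^2+O(|v|^{2+\kappa}),\qquad\E_iW_i(v)^2=j(\eta)v^2+O(|v|^{2+\kappa}).
\]
Condition (iii) of H-DQM and compactness give $\vbb{s_{\eta+v}-s_\eta}_\mu^2\ge cv^2$ for some $c>0$. Consequently
\begin{equation}\label{eq:drift}
\E_i\phi_i(v)=-\half j(\eta)v^2+O(|v|^{2+\kappa}),\qquad\E_i\phi_i(v)\le-cv^2 .
\end{equation}

We now sum over $i$. For $\theta+t\in\Theta$,
\begin{equation}\label{eq:sum}
A_{n,\theta}(t)\le\sum_{i\le n}\psi(W_i(Z_i^\top t))=t^\top S_n+M_n(t)+\sum_{i\le n}\E_i\phi_i(Z_i^\top t),
\end{equation}
with equality if $W_i(Z_i^\top t)\ge-1$ for all $i\le n$. By \eqref{eq:drift} and Lemma~\ref{lem:uniform}, the right side is at most $t^\top S_n-cQ_n(t)+C'\{1+Q_n(t)\}^{2/3}$ with $C'$ almost surely finite. This proves \eqref{eq:global}.

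If $Q_n(t)\le K$, then $\vbb t^2\le K/\lambda_n\to0$, so $\theta+t\in\Theta$ for large $n$. Uniformly over such $t$, Lemma~\ref{lem:uniform} gives $M_n(t)\to0$, and the last sum in \eqref{eq:sum} is $-\half t^\top I_nt+O(K\vbb t^\kappa)$. It remains to show that \eqref{eq:sum} is eventually an equality for all these $t$. By \eqref{eq:lev}, $|Z_i^\top t|\le\delta_i:=\min\{1,\sqrt{(1+K)w_i}\}$. By \eqref{eq:omega} and \eqref{eq:levsum},
\[
\sum_i\prob_\theta\{\overline W_i(\delta_i)>1\}\le C\,\E_\theta\sum_i\delta_i^{2+\kappa}<\infty .
\]
So only finitely many $i$ have $\overline W_i(\delta_i)>1$. For each of these, $W_i(Z_i^\top t)\to0$ as $t\to0$. This proves \eqref{eq:local}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bvm}}
\begin{proof}
The plan is to find a data-dependent point at which the expansion holds and the normalised score is bounded. For positive integers $K$ and $C$, let $\Gamma_n(K,C)$ be the set of $\theta\in\Theta$ with $\ell_n(\theta)$ finite for which, at time $n$, the supremum in \eqref{eq:local} is at most $1/K$ and \eqref{eq:global} holds. Let $\Omega_C$ be the event that, for every $K$, $\vartheta\in\Gamma_n(K,C)$ for all large $n$.

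The events $\Omega_C$ increase with $C$. The boundary of $\Theta$ is null, so by Proposition~\ref{prop:laq} and Fubini's theorem their union contains $\Ev$ up to a $\bprob$-null set. As $\Ev\in\Falg_\infty$, almost surely on $\Ev$ there is a $C$ with $\bprob(\Omega_C\given\Falg_\infty)>1/2$. For $n\ge m$,
\[
\Pi_n(\Gamma_n(K,C))\ge\bprob\{\vartheta\in\Gamma_k(K,C)\text{ for all }k\ge m\given\Falg_n\}.
\]
As in \citet{blackwell}, we let first $n$ and then $m$ tend to infinity, using martingale convergence. Almost surely, for all $K$ and $C$,
\[
\liminf_n\Pi_n(\Gamma_n(K,C))\ge\bprob(\Omega_C\given\Falg_\infty).
\]
Fix a data sequence in $\Ev$ outside these null sets. There are then a $C$ and integers $K_n\to\infty$ with $\Pi_n(\Gamma_n(K_n,C))>1/2$ for all large $n$.

Translation invariance of Lebesgue measure gives $\int\exp\{A_{n,\theta}(t)\}\,\Pi_n(\dd\theta)\le1$ for every $t$. Apply this to the $2p$ vectors $t=\pm G_n^{-1/2}e_k$, where $e_1,\dots,e_p$ is the standard basis. By Markov's inequality, the set of $\theta$ for which one of the $2p$ values $A_{n,\theta}(t)$ exceeds $\log4p$ has mass at most $1/2$. So there is a point $\theta_n\in\Gamma_n(K_n,C)$ outside this set. Our vectors have $Q_n(t)=1$, and the expansion at $\theta_n$ gives
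\[
t^\top S_n(\theta_n)\le\log4p+1+\half t^\top I_n(\theta_n)t=O(1).
\]
Thus $G_n^{-1/2}S_n(\theta_n)$ is bounded, and so is $\Delta_n=I_n(\theta_n)^{-1/2}S_n(\theta_n)$.

The functions $a_n(h)=A_{n,\theta_n}(I_n(\theta_n)^{-1/2}h)$ now satisfy the conditions of Lemma~\ref{lem:shape}. Indeed \eqref{eq:global} gives the stronger bound $a_n(h)\le C'-\vbb h^2/C'$. The lemma applies to every choice of maximisers, which proves the second half of (i). It also gives $\mle_n-\theta_n\to0$, and shows that $\Pi_n$ is at total variation distance $o(1)$ from $\mathrm N(\mle_n,I_n(\theta_n)^{-1})$. By \eqref{eq:loewner} this proves (ii). The Gaussian bound on $a_n$, with $\liminf\int e^{a_n}>0$ and the boundedness of $\widehat h_n$, proves (iii).

Finally, (iii) implies that $\int\vbb{\theta-\mle_n}^2\,\Pi_n(\dd\theta)\to0$ on $\Ev$. By martingale convergence, on $\Ev$ the conditional variance of $\vartheta$ given $\Falg_\infty$ vanishes and $\mle_n\to\bE[\vartheta\given\Falg_\infty]$. Hence $\mle_n\to\vartheta$ almost surely on $\Ev$.
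\end{proof}

\subsection*{Proof of Theorem~\ref{thm:concave}}
\begin{proof}
Let $\theta$ be regular. We first derive the quadratic expansion by Le Cam's argument, following \citet{csh} but truncating in place of using fourth moments. Fix $h$ and put
\[
W_i=2\Big\{\sqrt{f_{\theta+h/\sqrt n}(Y_i\given X_i)/f_\theta(Y_i\given X_i)}-1\Big\},\qquad y_i=h^\top u_{\theta,i}/\sqrt n,\qquad r_i=W_i-y_i .
\]
With $D_i=D_{\theta,h/\sqrt n}(X_i)$, we have $\E_ir_i^2\le4D_i$. Lenglart's inequality shows that $\sum r_i^2$ and $\sum(r_i-\E_ir_i)$ are $o_p(1)$. Since $-\E_iW_i$ is the squared distance in $L^2(\mu)$ between the two root densities,
\[
\big|(-\E_iW_i)^{1/2}-\half(\E_iy_i^2)^{1/2}\big|\le D_i^{1/2}.
\]
Hence $\sum\E_iW_i=-\quart h^\top J_nh+o_p(1)$ and, by the Lindeberg condition, $\max_i|\E_iW_i|=o_p(1)$.

For each $\eps>0$, the sum $\sum y_i^2\one\{|y_i|>\eps\}$ and its compensator are $o_p(1)$. The compensated sum of the $y_i^2\one\{|y_i|\le\eps\}$ has predictable variation at most $\eps^2h^\top J_nh$. It follows that $\max_i|y_i|=o_p(1)$ and $\sum y_i^2=h^\top J_nh+o_p(1)$, and the same is then true of the $W_i$. Expanding $2\sum\log(1+W_i/2)$ gives
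\begin{equation}\label{eq:lan}
A_{n,\theta}(h/\sqrt n)=h^\top V_n-\half h^\top J_nh+o_p(1),\qquad V_n=n^{-1/2}\sum_{i\le n}(u_{\theta,i}-\E_iu_{\theta,i}).
\end{equation}
Here $V_n=O_p(1)$, again by Lenglart's inequality. Also $\sum(\E_iy_i)^2\le2\sum(\E_iW_i)^2+8\sum D_i=o_p(1)$. So the martingale $V_n$ has predictable variation $J_n+o_p(1)$ and satisfies the Lindeberg condition.

Any subsequence has a further subsequence along which the remainder in \eqref{eq:lan} vanishes almost surely for all rational $h$. Restrict attention to the indices at which $V_n$, $J_n$ and $J_n^{-1}$ are bounded by a given constant. Concave functions that converge on a dense set converge locally uniformly \citep[Theorem~10.8]{rockafellar}, so along these indices the remainder vanishes uniformly on bounded sets. Let $a_n(h)=A_{n,\theta}((nJ_n)^{-1/2}h)$. Eventually $a_n(h)\le-\vbb h$ on a large sphere, and by concavity also outside it. A maximiser thus exists, and Lemma~\ref{lem:shape} applies. We conclude that \eqref{eq:lan} holds uniformly on bounded sets, and that $\sqrt n(\mle_n-\theta)=J_n^{-1}V_n+o_p(1)$. The martingale central limit theorem now gives (a).

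For (b), fix a closed ball $\Theta_0\subset\Theta$, and let $\Pi_n$ be the posterior under the uniform prior on $\Theta_0$. The interiors of countably many such balls cover the interior of $\Theta$. As in \citet[Chapter~6]{lecamyang}, estimate the information by second differences,
\[
(\widehat J_n)_{kl}=A_{n,\mle_n}(e_k/\sqrt n)+A_{n,\mle_n}(e_l/\sqrt n)-A_{n,\mle_n}((e_k+e_l)/\sqrt n),
\]
replacing $\widehat J_n$ by $\Id$ if it is undefined or not positive definite. Take $R_n=(n\widehat J_n)^{1/2}$, which does not involve $\theta$. At a regular inner point of $\Theta_0$, the uniform expansion gives $\widehat J_n=J_n+o_p(1)$. Lemma~\ref{lem:shape} still applies when $a_n$ is set to $-\infty$ for parameters outside $\Theta_0$. It gives
\begin{equation}\label{eq:post}
\int F(T_n)\,\dd\Pi_n=\E F(N)+o_p(1),\qquad b_n:=\sqrt n\int\vbb{\theta'-\mle_n}\,\Pi_n(\dd\theta')=O_p(1).
\end{equation}

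For an integer $C$, let $\chi_k$ be the indicator that $\vbb{\widehat J_{n_k}}\le C$ and $b_{n_k}\le C$. The condition of Lemma~\ref{lem:average} holds with $\tau_k=n_k$, since its left side is at most $C^{3/2}(n_l/n_k)^{1/2}$. By Fubini's theorem, for almost every $\theta\in\Theta_0$ the conclusion of that lemma holds $\prob_\theta$-almost surely, for all $C$ and all $F$ in a countable convergence-determining class of bounded Lipschitz functions.

Let $\theta$ be such a point that is also regular and interior to $\Theta_0$. Then $\limsup_k\prob_\theta(\chi_k=0)\to0$ as $C\to\infty$. Together with \eqref{eq:post}, this shows that $K^{-1}\sum_{k\le K}F(T_{n_k}(\theta))\to\E F(N)$ in $L^1(\prob_\theta)$. Since $T_n(\theta)=(nJ_n)^{1/2}(\mle_n-\theta)+o_p(1)$, claim (b) follows for $F$ in the countable class. Passing to almost surely convergent subsequences extends it to all bounded continuous $F$.
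\end{proof}

\end{document}
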